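# Three Ellipses in the Plane Can Force Undesirable Asymptotically Stable Equilibria for Every Polynomial CLF of a Given Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs that combine a control Lyapunov function (CLF) with control barrier functions (CBFs) can stall on the boundary of an obstacle. Reis, Aguiar and Tabuada proposed to prevent this by shaping the CLF. We prove limits on that remedy for the integrator among disjoint ellipsoids, with radially unbounded CLFs. For every $d$, there are three congruent ellipses in the plane for which every fixed polynomial CLF of degree at most $d$, convex or not, produces an undesirable asymptotically stable equilibrium. The same holds for any finite-dimensional space of real analytic functions. For convex polynomial CLFs in $\mathbb R^n$ we find the exact threshold: degree two suffices to avoid traps among $n-1$ ellipsoids, and no degree bound suffices among $n$. In the plane, $N$ ellipses with semi-axes and gaps at least $1/(3N^2)$ can force every trap-free convex CLF to have a condition number exponential in $N$. Finally, the rotating-CLF controller of Reis, Aguiar and Tabuada has an asymptotically stable boundary equilibrium in their own integrator example.

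## I. INTRODUCTION

The quadratic program (QP) of Ames, Grizzle and Tabuada [2] treats safety as a hard constraint and the decrease of a CLF as a soft one. Reis, Aguiar and Tabuada [1] showed that the closed loop can have asymptotically stable equilibria on the boundary of the safe set, already for an integrator and a disc. They proposed *Lyapunov shaping*, in which the CLF is rotated, as a remedy.

Later work has kept the CLF at the center of the problem. The modified QP of Tan and Dimarogonas [3] removes interior equilibria but can leave boundary ones. Chen, Mestres, Cortés and Dall'Anese [4] showed that changing the CBF of a given safe set does not move the equilibria. Reis and Aguiar [5] call a CLF *compatible* if it creates no undesirable stable equilibrium. They give compatibility conditions for quadratic CLFs and CBFs, and they adapt the CLF online.

Related questions arise for navigation functions. Paternain, Koditschek and Ribeiro [8] exclude spurious minima when the condition number of a convex potential is small relative to the obstacle geometry. A change of coordinates that turns the obstacles into balls removes such restrictions [6], [7].

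These results leave open how complicated a good CLF must be. Quadratic CLFs are adapted to ellipsoids, so one might expect a few ellipsoids to require only a polynomial of low degree. Unbounded degree is known for Lyapunov functions of switched linear systems [9], and there are degree lower bounds for polynomial vector fields [10]. In those results the difficulty comes from the dynamics. We know of no earlier bound in which it comes from convex obstacles.

This paper makes four contributions, all for the integrator.

1. Three ellipses in the plane can defeat all polynomial CLFs of a given degree (Theorem 1).
2. For convex polynomial CLFs in $\mathbb R^n$, the required degree becomes unbounded at exactly $n$ ellipsoids (Theorem 2).
3. In the plane, convex CLFs may need a condition number exponential in the number of ellipses (Theorem 3).
4. The rotating controller of [1] does not remove all boundary equilibria, contrary to [1, Theorem 3] (Theorem 4).

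The first three results concern a fixed CLF and hold for all gains of the QP.

**Notation.** We write $\nabla V$ and $H_V$ for the gradient and Hessian of $V$, and $[a,b]$ for a line segment. A *chord* of an ellipsoid is a segment with both ends on its boundary. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## II. QUADRATIC PROGRAMS AMONG ELLIPSOIDAL OBSTACLES

Consider the integrator $\dot x=u$ in $\mathbb R^n$, with $n\ge2$.

**Definition II.1 (Worlds).** A *world* is a family of open ellipsoids $O_1,\dots,O_N$ whose closures are pairwise disjoint and do not contain the origin. Its safe set is $\mathcal C=\mathbb R^n\setminus\bigcup_i O_i$. The CBF $h_i$ is any smooth function with $O_i=\{h_i<0\}$ that has zero as a regular value.

**Definition II.2 (CLFs).** A *CLF* is a positive definite, radially unbounded $C^2$ function $V:\mathbb R^n\to\mathbb R$ with $\nabla V(x)\neq0$ for $x\ne0$.

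The gradient condition is the CLF inequality of [1] for the integrator. The flow of $-\nabla V$ preserves each set $\{V<\lambda\}$ and carries its compact subsets into arbitrarily small balls around the origin. Hence these sets are connected and simply connected. For every convex body $P$ with the origin in its interior,

$$
V\ge\min_{\partial P}V\ \text{ outside }\operatorname{int}P,\qquad V\le\max_{\partial P}V\ \text{ on }P. \tag{1}
$$

The first inequality follows from connectedness. The second holds because $V$ has no local maximum.

### A. Quadratic Program Formulation

The controller of [2], with one constraint per obstacle, solves

$$
\begin{aligned}
\min_{u,w}\ \ &\|u\|^2+pw^2\\
\text{s.t. }\ &\nabla V^{\mathsf T}u+\gamma(V)\le w,\\
&\nabla h_i^{\mathsf T}u+\alpha(h_i)\ge0,\qquad i=1,\dots,N.
\end{aligned}\tag{2}
$$

Here $p>0$, $\gamma$ is of class $\mathcal K$, and $\alpha$ is of extended class $\mathcal K_\infty$. Stability is always understood relative to the set on which all barriers are nonnegative.

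### B. Traps

**Definition II.3 (Traps).** A *trap* of $V$ is a connected component of a set $\{x\in\mathcal C:V(x)<\lambda\}$ that does not contain the origin. A CLF without traps is *trap-free*.

**Lemma 1.** *Every trap has positive measure and is forward invariant under (2), and no trajectory in it converges to the origin. It contains a local minimizer of $V$ on $\mathcal C$. If $n=2$ and $V$ is real analytic, it contains an asymptotically stable boundary equilibrium.*

The proof is in Appendix A. In particular, almost global convergence requires a trap-free CLF.

## III. ANALYSIS OF THE CLOSED-LOOP SYSTEM WITH A FIXED CLF

### A. A necessary condition

Our three lower bounds use the same observation. If a sublevel set of a trap-free CLF passes through an obstacle, it must also reach the rim of the obstacle.

**Lemma 2.** *Let $V$ be a trap-free CLF. Let $[a,b]$ be a chord of an obstacle $O$ whose ends lie strictly on opposite sides of a hyperplane $H$. Let $D\subset\overline O\cap H$ be compact and convex, with the crossing point in its interior relative to $H$. Then*

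$$
\min_{\partial D}V\le\max_{[a,b]}V,
$$

*where $\partial D$ is the boundary of $D$ in $H$.*

The proof is in Appendix B.

### B. Degree of the CLF

Let $P$ be an equilateral triangle of side one, centered at the origin, with vertices $a_1,a_2,a_3$. Indices are taken modulo three. Let $S_i$ be the segment of length two that starts at $a_i$ and has midpoint $a_{i+1}$. Thus each segment starts at the midpoint of the previous one.

For $0<\delta\le1/4$, let $O_i$ be the ellipse centered at $a_{i+1}$ with semi-axis $1-2\delta$ along $S_i$ and semi-axis $\delta$ across it. We call these three ellipses the *pinwheel* $\mathcal W_\delta$.

The ellipse $O_i$ lies within distance $\delta$ of the line through $S_i$. The distance from $O_{i+1}$ to that line is

$$
\tfrac{\sqrt3}{2}-\sqrt{\tfrac34(1-2\delta)^2+\tfrac14\delta^2}\ \ge\ \left(\sqrt3-\tfrac12\right)\delta>\delta .
$$

The distance from the origin to the line is $1/(2\sqrt3)>\delta$. So $\mathcal W_\delta$ is a world.

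**Theorem 1.** *Consider the planar integrator with controller (2) in the world $\mathcal W_\delta$.*

*(i) Let $\mathcal F$ be a finite-dimensional vector space of real analytic functions on $\mathbb R^2$. For all sufficiently small $\delta$, every CLF in $\mathcal F$ has a trap, and hence an asymptotically stable boundary equilibrium.*

*(ii) Every trap-free polynomial CLF has degree at least $c\,(\log(1/\delta))^{1/3}$.*

The proof is in Appendix C. Lemma 2 forces a trap-free CLF to be nearly constant on all three segments. After normalization and subtraction of a constant, its limit as $\delta\to0$ changes sign across a side of the triangle, but not across the extension of that side. No nonzero analytic function can do this.

**Remark III.1.** Each individual world does admit a trap-free polynomial CLF. This follows from the change of coordinates in [6], [7] and polynomial approximation, as recalled at the end of Appendix C. So the least degree for $\mathcal W_\delta$ is finite and tends to infinity as $\delta\to0$.

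**Remark III.2.** Part (i) covers linear combinations of any finite set of monomials, trigonometric functions or Gaussians chosen before $\delta$. A trap is also invariant under every other safe controller along which $V$ does not increase.

### C. Number of obstacles

Consider CLFs that satisfy, for some $A\ge1$,

$$
V(tx)\le A\,|t|\,V(x)\qquad\text{for all }x\in\mathbb R^n,\ |t|\le6n. \tag{3}
$$

Each of the following classes satisfies (3) with a single constant $A$.

- **Polynomial CLFs of degree at most $d$ that are nondecreasing along rays from the origin.** These include all convex ones and all homogeneous ones. Indeed, $g(t)=V(tx)$ vanishes at zero and has $\max_{[0,1]}|g|=V(x)$. Equivalence of norms on polynomials of degree at most $d$ then bounds $g(t)/t$ on $[-6n,6n]$.
- **All functions $V_r(Bx)$ with $B$ invertible**, where $V_r$ is a fixed CLF lying between two positive multiples of $\|x\|^2$. These include the rotations used in [1] and the quadratic shapes used in [5].

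**Theorem 2.** *Let $n\ge2$.*

*(i) Every world in $\mathbb R^n$ with at most $n-1$ ellipsoids has a trap-free quadratic CLF for which (2) has no undesirable asymptotically stable equilibrium.*

*(ii) For every $A\ge1$, there is a world with $n$ ellipsoids in which every CLF satisfying (3) has a trap.*

The proof is in Appendix D. The world in (ii) has no narrow passage, since its obstacles are at least $1/3$ apart. In the plane it consists of one long ellipse and one disc.

### D. Conditioning of convex CLFs

For a convex CLF in the plane, let $\kappa(V)$ be the largest eigenvalue of $H_V$ over $[-3,3]^2$ divided by the smallest one over that square. It is infinite if the smallest is zero. This is the condition number used in [8].

**Theorem 3.** *Let $m\ge2$ be an integer and $0<\delta\le1/(10m)$. There is a world of $N=4m$ ellipses in $[-3,3]^2$, with semi-axes and mutual distances at least $\delta$ and at distance at least $1/2$ from the origin, with the following properties.*

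*(i) Every trap-free convex CLF satisfies*

$$
\kappa(V)\ \ge\ \tfrac19\,(24m^2\delta)^{-\lfloor (m-1)/8\rfloor}.
$$

*(ii) Some smooth trap-free convex CLF satisfies $\kappa(V)\le\delta^{-CN}$.*

*(iii) If $m=2$, every trap-free convex polynomial CLF has degree at least $1/(11\sqrt\delta)$.*

The proof is in Appendix E. With $\delta=1/(3N^2)$, part (i) gives $\kappa(V)\ge 2^{\lfloor (N-4)/32\rfloor}/9$. For $N\ge36$ and $\delta\le N^{-5}$, parts (i) and (ii) show that the best value of $\log\kappa$ in these worlds has order exactly $N\log(1/\delta)$.

The sufficient conditions of [8] ask for a small condition number, whereas here only a very large one can work. The mechanism is familiar from the problem of finding a convex function with prescribed level sets [11]. Once two level sets are close in some direction, the function must stay steep in that direction.

## IV. LYAPUNOV SHAPING BY ROTATION

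The controller of [1] changes the CLF online, so Section III does not apply to it. It uses $V(x,Q)=V_r(Qx)$, where $Q\in SO(n)$ and $\dot Q=Q\hat v$. For the planar integrator with one CBF $h$, its collinearity measure and auxiliary barrier are

$$
\mathcal D=\tfrac12\det(\nabla h,\nabla_xV)^2,\qquad h_{\mathcal D}=\sigma(h)(\mathcal D-\epsilon),
$$

where $\sigma\ge0$ is smooth and $\sigma(0)>0$. With $q>0$ and $\beta$ of extended class $\mathcal K_\infty$, it solves

$$
\begin{aligned}
\min_{u,v,w}\ \ &\|u\|^2+qv^2+pw^2\\
\text{s.t. }\ &\dot V+\gamma(V)\le w,\quad \dot h+\alpha(h)\ge0,\quad \dot h_{\mathcal D}+\beta(h_{\mathcal D})\ge0 .
\end{aligned}\tag{4}
$$

Theorem 3 of [1] asserts that this controller has no boundary equilibria.

**Theorem 4.** *Take the integrator example of [1, Section V]:*

$$
V_r(x)=\tfrac12(6x_1^2+x_2^2),\qquad h(x)=\tfrac12\|x-x_c\|^2-\tfrac98,\qquad x_c=(0,3).
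$$

*For every $0<\epsilon\le0.1$ and all $p,q,\alpha,\beta,\gamma,\sigma$ as above, the closed loop of (4) has an asymptotically stable equilibrium $(x^\star,Q^\star)$ with $h(x^\star)=0$ and $\mathcal D(x^\star,Q^\star)=\epsilon$.*

The proof is in Appendix F. The argument in [1] takes an equilibrium to imply $\mathcal D=0$. This fails when the third constraint is active, because its multiplier can balance gradients that are not collinear.

**Remark IV.1.** We do not claim that the trajectories plotted in [1] are trapped. However, the initialization $Q(0)=I$ does not rescue the general statement. The function $V_r(Q^\star\,\cdot)$ is an equally admissible reference CLF, and it moves the equilibrium to $(x^\star,I)$. A nonempty open set of initial positions with $Q(0)=I$ then converges to $x^\star$.

## V. CONCLUSIONS

For the integrator, choosing a good fixed CLF is always possible among disjoint ellipsoids, but its degree is not bounded by their number. Three ellipses in the plane already rule out such a bound. For convex polynomial CLFs in $\mathbb R^n$ the threshold is exactly $n$ obstacles, and in the plane convexity can also cost an exponential condition number.

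Three questions remain open for nonconvex polynomials. We do not know whether two ellipses admit a degree bound, whether Theorem 1 extends to $n\ge3$, or whether the rate in Theorem 1(ii) is optimal.

## VI. APPENDIX

### A. Proof of Lemma 1

We first record three facts that hold for both (2) and (4). Call a state *admissible* if all barriers are nonnegative there. The barrier constraints keep solutions admissible.

**(a)** *At an admissible state that is not an equilibrium, $\dot V<0$.*

Zero input with $w=\gamma(V)$ is feasible and costs $p\gamma(V)^2$. A nonzero optimal input therefore has $w<\gamma(V)$, so $\dot V\le w-\gamma(V)<0$.

**(b)** *An admissible state with $V>0$ is not an equilibrium if, in some direction, $V$ has negative derivative and every vanishing barrier has nonnegative derivative.*

Let the derivative of $V$ be $-\theta<0$. For small $t>0$, the input given by $t$ times this direction is feasible with $w=\gamma(V)-t\theta$. Its cost is $p\gamma(V)^2-2p\gamma(V)\theta t+O(t^2)$, so zero input is not optimal.

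**(c)** *A local minimizer of $V$ on the admissible set, at which the vanishing barriers have independent gradients, is an equilibrium. If it is an isolated equilibrium, it is asymptotically stable.*

The QP is strictly feasible near such a point. A strictly feasible, strictly convex QP with continuous data has a continuous solution [12]. So trajectories exist, and (a) shows that the point is an equilibrium. Nearby admissible points with the same value of $V$ are also local minimizers, hence equilibria. An isolated one is therefore a strict minimizer, and by (a) Lyapunov's theorem applies.

Now let $T$ be a trap at level $\lambda$. It is relatively open in $\mathcal C$, so it has positive measure. It is forward invariant by (a). Since $V=\lambda$ on $\overline T\setminus T$, the compact set $\overline T$ excludes the origin, and $V$ attains its minimum over $\overline T$ at some $x^\star\in T$. This point is a local minimizer on $\mathcal C$.

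Suppose $n=2$ and $V$ is analytic. By (b), every nonzero equilibrium is a critical point of the restriction of $V$ to some $\partial O_i$. That restriction is not constant, since otherwise $V$ would have a critical point in $O_i$. So there are finitely many equilibria, and (c) applies to $x^\star$. ∎

We will also use the usual curvature condition, as in [1], [8]. A nonzero local minimizer of $V$ on $\mathcal C$ lies on some $\partial O_i$, and $\nabla V$ is an outward normal of $O_i$ there. If $k>0$ bounds the normal curvatures of $\partial O_i$ from below, then

$$
\xi^{\mathsf T}H_V\xi\ \ge\ k\,\|\nabla V\|\,\|\xi\|^2\qquad\text{for all }\xi\perp\nabla V. \tag{5}
$$

This follows by differentiating $V$ twice along geodesics of $\partial O_i$.

### B. Proof of Lemma 2

Suppose that $\max_{[a,b]}V<\lambda<\min_{\partial D}V$. The points $a,b$ lie in $\mathcal C\cap\{V<\lambda\}$. This set is connected and locally path connected, so it contains a path from $b$ to $a$.

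The path avoids the relative interior of $D$, which lies in $O$. It also avoids $\partial D$, where $V>\lambda$. Together with $[a,b]$, it forms a loop in $\{V<\lambda\}$ that meets $D$ exactly once, transversally.

This loop has linking number $\pm1$ with $\partial D$. For $n=2$, this means that its winding numbers about the two ends of $D$ differ. So the loop cannot be contracted in $\mathbb R^n\setminus\partial D$. But $\{V<\lambda\}$ is simply connected and disjoint from $\partial D$, a contradiction. ∎

### C. Proof of Theorem 1

We use Chebyshev's classical bounds. If a univariate polynomial $g$ has degree at most $d$ and $|g|\le1$ on $[-1,1]$, then its coefficients are at most $C^d$ in absolute value, and

$$
|g(t)|\le\cosh(d\operatorname{arccosh}|t|)\qquad\text{for }|t|\ge1. \tag{6}
$$

Hence the supremum norms on any two fixed intervals agree up to a factor $C^d$. The same holds for fixed rectangles or discs in the plane, by treating one variable at a time.

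Enlarge $\mathcal F$ to contain the constants. Below, $O(\delta)$ denotes a quantity bounded by $\delta$ times a constant depending only on $\mathcal F$. For polynomials of degree at most $d$, each such constant is at most $C^d$.

Let $V\in\mathcal F$ be a trap-free CLF for $\mathcal W_\delta$, scaled so that $\max_{\|x\|\le3}V=1$. Put

$$
W=V-\min_{\partial P}V .
$$

Then $\frac12\le\max_{\|x\|\le3}|W|\le1$. By (1), $W\ge0$ outside $\operatorname{int}P$, and in particular on each $S_i$. By equivalence of norms on $\mathcal F$, the function $W$ changes by $O(\delta)$ over distances up to $2\delta$ in the disc $\|x\|\le3$.

**Step 1: small values spread along an axis.** Let $x$ be an interior point of the major axis of $O_i$. It cuts the axis into two parts. We claim that

$$
W\le W(x)+O(\delta)\quad\text{on the whole of one part.} \tag{7}
$$

On the chord through $x$ perpendicular to the axis, the maximum of $W$ is at most $W(x)+O(\delta)$. If each part contained a point where $W$ exceeds that maximum, the segment $D$ between those two points would contradict Lemma 2.

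**Step 2: $W$ is small at a vertex.** Let $x\in[a_i,a_{i+1}]$ be a zero of $W$. If $\|x-a_i\|\le2\delta$, then $W(a_i)=O(\delta)$. Otherwise (7) applies at $x$. One part of the axis contains $a_{i+1}$, and the other ends at distance $2\delta$ from $a_i$. In every case $W=O(\delta)$ at some vertex.

**Step 3: $W$ is small on all three segments.** Suppose $W(a_{i+1})=O(\delta)$. This vertex is the center of $O_i$. By (7), $0\le W\le O(\delta)$ on one of the two subsegments of $S_i$ of length $1/2$ that end at $a_{i+1}$.

By analyticity, the supremum on either subsegment is a norm on the restrictions of $\mathcal F$ to $S_i$. Hence $|W|=O(\delta)$ on all of $S_i$, including its starting point $a_i$. Repeating the argument twice covers the three segments, and thus $\partial P$. By (1),

$$
W\le O(\delta)\ \text{ on }P,\qquad W\ge0\ \text{ outside }P. \tag{8}
$$

From now on use Cartesian coordinates $(s,t)$ with $a_1=(0,0)$, $a_2=(1,0)$ and $P\subset\{t\ge0\}$.

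**Step 4: proof of (i).** Suppose trap-free CLFs exist in $\mathcal F$ for a sequence $\delta\to0$. We pass to a limit in a finite-dimensional space, a device also used for degree bounds in [9]. A subsequence of the functions $W$ converges to a nonzero $U\in\mathcal F$ with $U\le0$ on $P$ and $U\ge0$ outside $P$.

Let $j$ be the least order for which $g(s)=\partial_t^jU(s,0)$ is not identically zero. Then

$$
U(s,t)=g(s)\,t^j/j!+O(|t|^{j+1}),
$$

and the zeros of $g$ are isolated. At a point $s\in(0,1)$ with $g(s)\ne0$, the function $U(s,\cdot)$ changes sign at zero, so $j$ is odd. At a point $s>1$ with $g(s)\neq0$, it does not change sign, so $j$ is even. This contradiction, together with Lemma 1, proves (i).

**Step 5: proof of (ii).** Write $W=\sum_{j=0}^dg_j(s)t^j$ and $b_j=\max_{[0,2]}|g_j|$. Let $I=[\frac14,\frac34]$ and $J=[\frac54,\frac74]$. Chebyshev's bounds give a number $1\le K\le C^d$ such that

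$$
\max_I|g_j|\ge b_j/K,\qquad \max_J|g_j|\ge b_j/K,\qquad \max_jb_j\ge1/K .
$$

We choose $t$ so that one term of $W$ dominates. Put $\Lambda=2dK$. The piecewise linear function $z\mapsto\max_j(\log b_j+jz)$ has at most $d$ breakpoints. So there is a number $t$ with

$$
\tfrac14\Lambda^{-(2d+1)}\le t\le\tfrac14
$$

whose logarithm is at distance at least $\log\Lambda$ from every breakpoint. A single index $j$ then attains the maximum at $\log t$ and at $\log t\pm\log\Lambda$.

Let $M=b_jt^j$. It follows that $M\ge t^d/K$ and that $b_lt^l\le M/\Lambda$ for $l\ne j$. Therefore

$$
\big|W(s,\pm t)-g_j(s)(\pm t)^j\big|\le \frac{M}{2K}\qquad\text{for }s\in[0,2].
$$

If $j$ were odd, choose $s\in J$ with $|g_j(s)|t^j\ge M/K$. One of the values $W(s,\pm t)$ would be negative. Both points lie outside $P$, which contradicts (8).

So $j$ is even. Choose $s\in I$ with $|g_j(s)|t^j\ge M/K$. Since $W(s,-t)\ge0$, we have $g_j(s)>0$. Since $(s,t)\in P$, inequality (8) gives

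$$
C^d\delta\ \ge\ W(s,t)\ \ge\ \frac{M}{2K}\ \ge\ \frac{t^d}{2K^2}.
$$

Finally $\log(1/t)\le Cd^2$, so $\log(1/\delta)\le Cd^3$. ∎

**Justification of Remark III.1.** Let $\Phi$ be a diffeomorphism that shrinks each obstacle radially to a concentric ball. Choose it to be the identity near the origin and for $\|x\|\ge R$, where $R$ is large.

The function $V_0=\|\Phi\|^2$ is a CLF with a nondegenerate minimum. On each $\partial O_i$, its gradient is an outward normal at only one point, which is a nondegenerate maximum of its restriction. So the first- and second-order necessary conditions for a local minimizer hold at no boundary point. By compactness, this persists under $C^2$-small perturbations.

Approximate $V_0$ in $C^2$ on $\|x\|\le3R$ by a polynomial with zero value and gradient at the origin, and add $(\|x\|/2R)^{2l}$. For large $l$, the added term is $C^2$-small on $\|x\|\le R$. The sum is radially unbounded and has positive radial derivative for $\|x\|\ge R$. It is thus a polynomial CLF with no nonzero local minimizer on $\mathcal C$, and it is trap-free by Lemma 1.

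### D. Proof of Theorem 2

**Part (i).** For each obstacle choose a linear functional that is positive on its closure. There are at most $n-1$ of them, so they all vanish on some unit vector $e$. The line $\mathbb Re$ therefore misses all closed obstacles.

Let $\Pi$ be the orthogonal projection onto $e^\perp$. On the closed obstacles, $\|\Pi x\|\ge r$ and $\|x\|\le R$ for some $r,R>0$. Define

$$
V(x)=\tfrac12\|\Pi x\|^2+\tfrac\varepsilon2(e^{\mathsf T}x)^2,\qquad
\xi=e-\varepsilon(e^{\mathsf T}x)\frac{\Pi x}{\|\Pi x\|^2}.
$$

At every boundary point we have $\xi\perp\nabla V$, $\|\xi\|\ge1$ and $\|\nabla V\|\ge r$, while

$$
\xi^{\mathsf T}H_V\xi\le\varepsilon+\varepsilon^2R^2/r^2 .
$$

For small $\varepsilon>0$ this violates (5). So the origin is the only local minimizer on $\mathcal C$, and $V$ is trap-free. By fact (a), every asymptotically stable equilibrium is a local minimizer, so there is no undesirable one.

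**Part (ii).** Put $B=6nA^2$ and $L=B^n$. For $i=1,\dots,n$, let

$$
O_i=\Big\{x:\ 9\sum_{j<i}x_j^2+9(x_i-1)^2+L^{-2}\sum_{j>i}x_j^2<1\Big\}.
$$

If $j<i$, then $x_j\le1/3$ on $\overline O_i$ and $x_j\ge2/3$ on $\overline O_j$. So these ellipsoids form a world.

Suppose that $V$ is trap-free and satisfies (3). Let $\mu_i>0$ be its minimum on the hyperplane $x_i=2$, attained at a point $z$. By (3), $V\le A\mu_i$ on $[0,z]$. We claim that some point $y$ satisfies

$$
y_i=1,\qquad y\notin O_i,\qquad V(y)\le A\mu_i .
$$

If $z/2\notin O_i$, take $y=z/2$. Otherwise $[0,z]$ contains a chord of $O_i$ through $z/2$, and Lemma 2 applies with $D=\overline O_i\cap\{x_i=1\}$.

Since $y\notin O_i$, either $|y_j|\ge1/(3n)$ for some $j<i$, or $|y_j|\ge L/n$ for some $j>i$. In both cases (3) applies with $t=2/y_j$, and the point $ty$ lies on the hyperplane $x_j=2$. Hence

$$
\mu_j\le\frac{2A^2}{|y_j|}\,\mu_i\le
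\begin{cases}B\mu_i,&j<i,\\[2pt] B\mu_i/(3L),&j>i.\end{cases}
$$

This assigns to every index $i$ another index $j$. The assignment has a cycle of length at most $n$, and some step of the cycle increases the index. Multiplying the inequalities around the cycle gives $1\le B^n/(3L)=1/3$, a contradiction. ∎

### E. Proof of Theorem 3

**The world.** Put $\tau=1/m$, so that $\delta\le\tau/10$. Define $r_j=(r_{j,1},r_{j,2})$ for $0\le j<m$ by $r_0=(1,1)$ and

$$
r_{j+1}-r_j=\begin{cases}(\tau,3\delta),&j\text{ even},\\(3\delta,\tau),&j\text{ odd}.\end{cases}
$$

All coordinates lie in $[1,2]$. Let

$$
\phi_j(x)=\max_{i=1,2}\,(|x_i|-r_{j,i}),\qquad R_j=\{\phi_j\le0\},\qquad R_j^+=\{\phi_j\le\delta\}.
$$

On each side of the rectangle $R_j$ place an ellipse. Its major axis is that side, shortened by $2\delta$ at both ends, and its minor semi-axis is $\delta$. These four ellipses lie in $\{|\phi_j|\le\delta\}$ and are at least $\delta$ apart. Since $\phi_{j+1}\le\phi_j-3\delta$, ellipses on different rectangles are also at least $\delta$ apart.

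**Part (i).** Let $V$ be a trap-free convex CLF and $\mu_j=\min_{\partial R_j^+}V$. By (1), $V\ge\mu_j$ outside $\operatorname{int}R_j^+$.

The segment from the origin to a minimizer on $\partial R_j^+$ has $V\le\mu_j$. It crosses $\partial R_j$ either within $2\delta$ of a corner or inside an ellipse. In the second case, Lemma 2 gives an end of the major axis where $V\le\mu_j$. In both cases there is a point $v_j$ with

$$
V(v_j)\le\mu_j,\qquad r_{j,i}-2\delta\le|v_{j,i}|\le r_{j,i}\quad(i=1,2). \tag{9}
$$

First consider the coordinate $i$ that grows by $\tau$ from $r_j$ to $r_{j+1}$. We have

$$
|v_{j+1,i}|\ge r_{j,i}+\tau-2\delta\ge(1+\tau/4)(r_{j,i}+\delta).
$$

So $v_{j+1}/(1+\tau/4)$ lies outside $\operatorname{int}R_j^+$. Convexity and $V(0)=0$ give

$$
\mu_{j+1}\ge(1+\tau/4)\mu_j. \tag{10}
$$

Now let $i$ be the coordinate that grows by $3\delta$. Suppose $l\ge j+2$ and $v_l$ lies in the same quadrant as $v_j$. Then $|v_{l,i}|-|v_{j,i}|\ge\tau$. Put $\theta=6\delta/\tau<1$ and $x=(1-\theta)v_j+\theta v_l$. By (9),

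$$
|x_i|\ge r_{j,i}+4\delta=r_{j+1,i}+\delta .
$$

Thus $\mu_{j+1}\le V(x)\le\mu_j+\theta\mu_l$. Together with (10), this gives

$$
\mu_l\ge\frac{\tau}{4\theta}\,\mu_j=\frac{\mu_j}{24m^2\delta}.
$$

Among $v_j,v_{j+2},\dots,v_{j+8}$, two points share a quadrant. Since the $\mu_j$ increase, $\mu_{j+8}\ge\mu_j/(24m^2\delta)$.

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues defining $\kappa(V)$. Then $\mu_0\ge\lambda_{\min}/2$ and $\mu_{m-1}\le V(3,0)\le9\lambda_{\max}/2$. So $\kappa(V)\ge\mu_{m-1}/(9\mu_0)$, which proves (i).

**Part (ii).** We use rectangular level sets whose corners pass through the gaps. Let $\Gamma$ be the polygonal curve that starts at the origin and visits

$$
r_j-\tfrac54\delta(1,1),\quad r_j+\tfrac54\delta(1,1),\qquad j=0,\dots,m-1,
$$

in order. On each of its $2m$ pieces, both coordinates increase by an amount in $[\delta/2,1]$. Extend the last piece to infinity.

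On $\Gamma$ we have $|\phi_j|\ge5\delta/4$, except between the two listed points around $r_j$. Between them, $x_i\ge r_{j,i}-5\delta/4$ for both $i$. Each ellipse on $R_j$ has $|x_i|\le r_{j,i}-2\delta$ for one $i$. So $\Gamma$ and its reflections in the axes stay at least $\delta/4$ from all obstacles.

Number the pieces $l=0,\dots,2m-1$. Let $f_i$ be the piecewise linear function with $f_i(0)=0$ that increases by $\delta^{-2l}$ over the $i$th coordinate range of piece $l$. Extend it linearly beyond the last listed point. Its slopes increase and lie in $[1,\delta^{-N}]$. Hence

$$
V_0(x)=\max\{f_1(|x_1|),f_2(|x_2|)\}
$$

is even and convex. The two terms agree exactly on $\Gamma$ and its reflections.

Convolve $V_0$ with a standard radial mollifier of radius $\delta/8$ to obtain $V_1$. Then $0\preceq H_{V_1}\preceq MI$, where $M=C\delta^{-N-1}$ and $C\ge1$. Near any point of a closed obstacle, $V_1$ depends on a single coordinate $x_i$. There $\partial_iV_1$ has the sign of $x_i$ and magnitude at least one. Put

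$$
V=V_1-V_1(0)+\frac{\|x\|^2}{2M}.
$$

This is a smooth, strongly convex CLF with $\kappa(V)\le M^2+1\le\delta^{-CN}$.

At an obstacle boundary point, $|\partial_iV|\ge1$, and the other partial derivative has magnitude at most $3/M$. A unit vector $\xi\perp\nabla V$ therefore has $|\xi_i|\le3/M$, and

$$
\xi^{\mathsf T}H_V\xi\le10/M<\delta/4 .
$$

Every ellipse has curvature at least $\delta/4$, so (5) fails. By Lemma 1, $V$ is trap-free.

**Part (iii).** Here $\tau=1/2$ and $\delta\le1/20$. Since $(1+7\delta)(1-2\delta)\ge1+4\delta$, the point $(1+7\delta)v_0$ lies outside $\operatorname{int}R_1^+$.

If $V$ has degree $d$, the polynomial $g(t)=V(tv_0)/\mu_0$ has degree at most $d$ and takes values in $[0,1]$ on $[0,1]$. By (10) and (6),

$$
\tfrac98\le g(1+7\delta)\le\cosh\big(d\operatorname{arccosh}(1+14\delta)\big)\le\cosh\big(d\sqrt{28\delta}\big).
$$

Since $\operatorname{arccosh}(9/8)>0.49$, we obtain $d\ge1/(11\sqrt\delta)$. ∎

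### F. Proof of Theorem 4

**Coordinates.** Let $s=\|x-x_c\|$. Let $\chi$ be the signed angle from $x$ to $x-x_c$, and let $\psi$ be the signed angle from $Q^{\mathsf T}(0,1)^{\mathsf T}$ to $x$. For $0<s<3$, the triple $(s,\chi,\psi)$ gives smooth local coordinates for $(x,Q)$. The law of cosines gives

$$
\rho:=\|x\|=s\cos\chi+\sqrt{9-s^2\sin^2\chi},\qquad V=\tfrac12\rho^2(1+5\sin^2\psi).
$$

In the polar frame at $x$, we have $\nabla h=s(\cos\chi,\sin\chi)$ and $\nabla_xV=\rho\,(1+5\sin^2\psi,\ 5\sin\psi\cos\psi)$. Hence

$$
\Delta:=\det(\nabla h,\nabla_xV)=\tfrac12s\rho\,\big(5\sin(2\psi+\chi)-7\sin\chi\big).
$$

Put $\Delta_0=\sqrt{2\epsilon}<0.448$. Near a boundary point with $\Delta>0$, the admissible set is $\{s\ge3/2,\ \Delta\ge\Delta_0\}$.

**Estimates.** Consider the box

$$
\tfrac32\le s\le\tfrac85,\qquad 0\le\chi\le\arcsin\tfrac57,\qquad 0\le\psi\le16^\circ .
$$

Subscripts denote partial derivatives, with angles in radians. In the box,

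$$
0.4<\rho_s=\cos\chi-\frac{s\sin^2\chi}{\sqrt{9-s^2\sin^2\chi}}\le1,\qquad 3.85<\rho\le4.6,\qquad 2\psi+\chi<78^\circ .
$$

It follows that

$$
\Delta_\psi=5s\rho\cos(2\psi+\chi)>6,\qquad \frac{V_s}V=\frac{2\rho_s}\rho>0.17,\qquad \frac{V_\psi}V=\frac{10\tan\psi}{1+6\tan^2\psi}<2.05 .
$$

Where $\Delta=\Delta_0$, we also have $0<\Delta_s=\Delta_0(1/s+\rho_s/\rho)<0.42$. On this surface, the vector field $X=-\partial_s+(\Delta_s/\Delta_\psi)\partial_\psi$ therefore satisfies

$$
X\Delta=0,\qquad XV/V<-0.17+2.05\cdot0.07<0. \tag{11}
$$

**A local minimizer.** At $(3/2,30^\circ,9^\circ)$ we have $\Delta>0.67$ and $V<9.92$. Let $z^\star$ minimize $V$ over the part of the box where $\Delta\ge\Delta_0$. Then $V(z^\star)<10$, and four faces of the box are excluded:

- On $\chi=0$, we have $V\ge\frac12(4.5)^2>10$.
- On $\psi=16^\circ$, we have $V>\frac12(3.85)^2(1.37)>10$.
- On $\psi=0$ and on $\chi=\arcsin\frac57$, we have $\Delta\le0$.

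Since $V_\psi>0$ at $z^\star$, minimality forces $\Delta=\Delta_0$. Then (11) forces $s=3/2$. So $z^\star$ is a local minimizer of $V$ on the full admissible set. The two barriers have independent gradients there, because $\Delta_\psi\ne0$. By fact (c) of Appendix A, $z^\star$ is an equilibrium.

**Isolation.** Apply fact (b) near $z^\star$. The direction $-\partial_\psi$ rules out equilibria with $\Delta>\Delta_0$. The direction $X$ rules out those with $\Delta=\Delta_0$ and $s>3/2$. Every nearby equilibrium is therefore a critical point of $V$ along the curve $\{s=3/2,\ \Delta=\Delta_0\}$, which is

$$
\psi(\chi)=\tfrac12\Big[\arcsin\Big(\tfrac75\sin\chi+\frac{4\Delta_0}{15\rho}\Big)-\chi\Big].
$$

The argument of the arcsine is positive and increasing for $0\le\chi\le\chi(z^\star)$, and it is less than one at $z^\star$. So $V$ is analytic along the curve on a neighborhood of this interval. It is not constant, since it exceeds $10$ at $\chi=0$. Its critical points are thus isolated, and $z^\star=(x^\star,Q^\star)$ is asymptotically stable by fact (c). ∎

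For Remark IV.1, note that at the constrained minimizer $\nabla_xV$ is a combination of $\nabla h$ and $\nabla_x\Delta$. It is not parallel to $\nabla h$, since $\Delta\ne0$. So $\nabla h$ and $\nabla_x\Delta$ are independent. The admissible positions with $Q=Q^\star$ therefore contain open sets arbitrarily close to $x^\star$.
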